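# Mass spreading in minibatch Wasserstein plans: sharp entropy and subsampling bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging optimal transport plans over minibatches spreads mass, much as a regularizer does. Fatras et al. (2020) computed this effect for points on a line, and proved that the marginals of the subsampled plan converge. We show that, up to logarithmic factors, their one-dimensional example is the extreme case among all data sets, dimensions and costs. For batches of size $m$ with unique optimal matchings, the relative entropy of the minibatch plan lies between $\frac12\log m-O(\log\log m)$ and $\log m$, and both leading terms are attained. This determines how far the convergence result extends from the marginals to the whole plan. With $n$ points and $k$ batches, the worst-case $\ell_1$ error is of order $\min\{1,\,n\,m^{-3/4}k^{-1/2}\}$, up to a power of $\log m$.

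## 1 Introduction

Optimal transport (OT) between large data sets is often replaced by an average of small problems on random batches. The practice appears in generative modeling [Genevay et al., 2018], domain adaptation [Damodaran et al., 2018] and flow matching [Pooladian et al., 2023]. In several of these uses, the output that matters is the averaged plan.

[Fatras et al., 2020] formalized this plan and argued that minibatching is an implicit regularization. They gave a closed form on the line, and observed numerically that the plan becomes denser as the batch size $m$ decreases. They also proved that an average over $k$ batches satisfies each marginal constraint up to $O(k^{-1/2})$. Their results do not say how strong the regularization can be for a general cost, or how many batches the plan itself needs.

The first question is delicate because the partner of a point depends on the whole batch. Replacing a single point can change every pair. It is therefore conceivable that, for some cost, partners remain nearly uniform however large the batch is.

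In this paper we prove that this cannot happen. For every cost without ties, all but $1\%$ of the mass of the $n\times n$ plan lies on $O(n^2m^{-1/2}\log^3m)$ entries. Points on a line need order $n^2m^{-1/2}$ entries. We deduce the range of the entropy of minibatch plans and the worst-case subsampling error.

Section 2 reviews related work. Section 3 gives two examples and then states the general bounds. The proofs are in the supplementary material.

## 2 Regularized plans and minibatches

**Explicit regularization.** Entropic OT [Cuturi, 2013] penalizes the relative entropy of a plan with respect to the product of its marginals. We use the same quantity to measure the effect of minibatches. A small value means a strongly regularized plan.

**Minibatch Wasserstein.** [Sommerfeld et al., 2019] bound the error of the minibatch cost. [Fatras et al., 2021] extend the formalism of [Fatras et al., 2020] to other sampling schemes and kernels. [Boïté et al., 2026] study the convergence of the expected batch plan to the optimal plan, and [Jeon, 2026] obtains sharp asymptotics in the semidiscrete case. These convergence rates use the geometry of the distributions. We know of no earlier cost-independent limit on the spread of the plan.

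**Matchings in random subgraphs.** The closest line of argument comes from stochastic matching [Behnezhad et al., 2020; Behnezhad and Derakhshan, 2020]. There, edges are classified by their probability of belonging to the optimum, and the rare ones are replaced by a fractional matching. We borrow this classification. Those works show that a sparse graph contains *some* matching of nearly optimal value, whereas we need to locate the optimal matching itself.

We also use expander decomposition [Kannan et al., 2004], the fingerprint argument of [Kleitman and Winston, 1982], prices for unmatched vertices [Wästlund, 2012], and smoothing by random perturbation [Berthet et al., 2020]. The versions we need are proved below.

## 3 Spread of the minibatch plan

### 3.1 Notations and definitions

**Notations.** Let $X$ and $Y$ be disjoint index sets of $n$ sources and $n$ targets, with uniform weights. The cost is any real matrix $(c_{xy})$. A *batch* is a pair $(A,B)$ of independent uniform $m$-subsets of $X$ and $Y$. We put
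$$\mu=m/n,\qquad \ell=\log_2(4m).$$
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|_1$ is the entrywise norm.

**Definition 1 (Generic cost).** A cost is *generic* if every batch has a unique optimal perfect matching $M_{A,B}$.

Almost every matrix is generic. Ties resolved by a fixed small perturbation of the cost are also covered. Some such assumption is necessary, since a constant cost with uniformly random tie-breaking gives the product plan.

**Definition 2 (Minibatch plans).** For $e\in X\times Y$, let
$$p_e=\mathbb P(e\in M_{A,B}),\qquad \Pi_m(e)=p_e/m,\qquad f_e=n^2\,\Pi_m(e).$$
The subsampled plan $\widetilde\Pi_k$ is the average of $\frac1m\mathbf 1_{M_{A,B}}$ over $k$ independent batches.

These are the two plans of [Fatras et al., 2020]. The array $f$ is the density of $\Pi_m$ with respect to the product plan, so the relative entropy is
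$$H(\Pi_m)=\sum_e\Pi_m(e)\log f_e .$$
A pair can be matched only if both of its points are drawn. Hence $p_e\le\mu^2$, $f_e\le m$ and $H(\Pi_m)\le\log m$.

### 3.2 Illustration on two examples

**Distributions in 1D.** For distinct points on a line and the quadratic cost, each batch is matched in increasing order. We call the resulting $\Pi_m$ the *sorted plan*.

**Proposition 1.** *Let $2\le m\le n/2$. The sorted plan satisfies*
$$\Pi_m\{f\le5\sqrt m\}\ge\tfrac13,\qquad H(\Pi_m)\le\tfrac12\log m+O(1).$$

**Clustered distributions.** The second example matches as many points as possible inside clusters, and then sorts the leftovers.

**Proposition 2.** *There are absolute constants $b_0,C$ with the following property. If $b_0\le b\le m\le n/2$ and $3b$ divides $n$, then some generic cost satisfies*
$$\Pi_m\{f\le Cb/\sqrt m\}\gtrsim\sqrt{b/m},\qquad H(\Pi_m)\ge\bigl(1-C\sqrt{b/m}\bigr)\log(3b)-\log2 .$$

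Taking $b\asymp m/\ell^2$ gives $H(\Pi_m)\ge\log m-O(\log\ell)$.

The example can be realized with the quadratic cost. For any matrix $c$, take the standard basis of $\mathbb R^n$ as sources and the columns of $-c/2$ as targets. The squared distances equal $c$ up to row and column constants, which do not affect optimal matchings.

### 3.3 A bound for every cost

Our main result limits the mass that a minibatch plan can place on entries of low density.

**Theorem 1 (Maximal spread).** *There is an absolute constant $K$ such that, for all $1\le m\le n$, every generic cost and every $\lambda>0$,*
$$\Pi_m\{f\le\lambda\}\le K\,\ell^{3/2}\Bigl(\frac{\lambda}{\sqrt m}\Bigr)^{1/2}.$$

By Proposition 2, this is sharp up to the factor $\ell^{3/2}$ throughout the range $m^{-1/2}\lesssim\lambda\lesssim m^{1/2}$.

The proof is by contradiction. If rare edges carry too much mass, they contain an expander. We remove its most expensive edges from the optimal matchings, which frees some points. We then look for prices under which each point is freed with the same probability, while the free set is concentrated at scale $\sqrt m$. Such a set can be matched in two ways using only cheap edges. This is incompatible with the optimality and uniqueness of the original matchings.

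**Corollary 1 (Entropy and sparsity).** *For every generic cost,*
$$\tfrac12\log m-5\log\ell-O(1)\le H(\Pi_m)\le\log m .$$
*For every $\delta\in(0,1)$, all but $\delta$ of the mass of $\Pi_m$ lies on $O\bigl(\ell^3n^2/(\delta\sqrt m)\bigr)$ entries.*

The entropy bounds do not involve $n$, so they pass to the continuous setting.

**Corollary 2 (Continuous setting).** *Let $\alpha,\beta$ be probability measures and $c$ a measurable real cost. Suppose that independent i.i.d. batches of size $m$ almost surely have a unique optimal matching. Then the relative entropy of the expected batch plan with respect to $\alpha\otimes\beta$ satisfies the bounds of Corollary 1.*

This covers the quadratic cost with a Gaussian source and any atomless target, in any dimension.

### 3.4 Convergence of the subsampled plan

We now compare the marginals with the whole plan.

**Theorem 2 (Distance to the averaged plan).** *Let $2\le m\le n/2$ and $k\ge1$. For every generic cost,*
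$$\mathbb E\bigl\|\widetilde\Pi_k\mathbf 1-\tfrac1n\mathbf 1\bigr\|_1\asymp\min\Bigl\{1,\sqrt{\frac n{mk}}\Bigr\},$$
*and*
$$\min\Bigl\{1,\frac{n}{m\sqrt k}\Bigr\}\lesssim\mathbb E\|\widetilde\Pi_k-\Pi_m\|_1\lesssim\min\Bigl\{1,\frac{\ell^{5/2}\,n}{m^{3/4}\sqrt k}\Bigr\}.$$
*For the sorted plan,*
$$\mathbb E\|\widetilde\Pi_k-\Pi_m\|_1\gtrsim\min\Bigl\{1,\frac{n}{m^{3/4}\sqrt k}\Bigr\}.$$

The proof applies Theorem 1 to the binomial counts of the entries. For a fixed small $\ell_1$ error, the required numbers of batches are as follows.

| Quantity to approximate | Number of batches |
|---|---|
| Marginals, any cost | order $n/m$ |
| Plan, any cost | at least order $n^2/m^2$ |
| Plan, worst cost | order $n^2/m^{3/2}$, up to a factor $\ell^5$ |

Thus, when $m\ll n$, the marginals become accurate long before the plan does. Recovering the plan in $\ell_1$ always takes $km^2\gtrsim n^2$ batch cost entries, which is the size of the full cost matrix.

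## 4 Conclusion

We determined the strongest implicit regularization that exact minibatch OT can produce. Up to logarithms, it already occurs on the line, which is also the worst case for subsampling the plan. We do not know whether the logarithmic factor in Theorem 1 can be removed. Our subsampling bounds concern the $\ell_1$ norm, and weaker summaries such as barycentric maps can need fewer batches.

---

# Supplementary material

**Outline.** Section A proves Theorem 1. Section B treats the two examples, and then derives the corollaries and Theorem 2.

## A Proof of Theorem 1

For vertex weights $r$, we write $r(U)=\sum_{v\in U}r_v$. For edge weights $u$, we write $u(U,U')$ for the total weight between $U$ and $U'$. Degrees are weighted, and the volume of a set is the sum of its degrees.

Let $\delta=\Pi_m\{f\le\lambda\}$, and suppose that the theorem fails for a large absolute constant $K$. Then
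$$\frac{\lambda}{\delta^2}<\frac{\sqrt m}{K^2\ell^3}.\tag{1}$$
Since $\delta\le\lambda$, this gives $\delta\ge K^2\ell^3/\sqrt m$. In particular $m\ge K^4$, so $m$ is large.

Call an edge *light* if $0<f_e\le\lambda$. Light edges satisfy $p_e\le\mu^2\lambda/m$, and their total $p$-weight is $\delta m$. Set
$$\theta=\frac1{16\ell},\qquad\varepsilon=\frac\theta5 .$$

### A.1 An expander of light edges

**Lemma 1.** *There is a nonempty graph of light edges, with vertex set $V$, weights $p$ and degrees $d_v\ge\delta\mu/8$, in which*
$$p(U,V\setminus U)\ge2\theta\min\{d(U),d(V\setminus U)\}\qquad\text{for all }U\subset V.$$

*Proof.* Start with one piece containing all vertices and all light edges. Delete any vertex of degree less than $\delta\mu/8$. When there is no such vertex and a piece violates the inequality, delete the offending cut and split that piece in two. Repeat until neither operation applies.

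Vertex deletions remove weight at most $2n\cdot\delta\mu/8=\delta m/4$.

For a cut, charge each vertex on the side of smaller volume $2\theta$ times its initial degree. These charges cover the deleted weight. Each time a vertex is charged, the volume of its piece is at least halved. The initial volume is at most $2m$.

A piece about to be split has all degrees at least $\delta\mu/8$. It therefore has at least $\delta m/(8\mu\lambda)$ sources and as many targets, so its volume is at least $\delta^2m/(32\lambda)\ge1$. Each vertex is thus charged at most $\ell$ times, and cuts remove at most $2\theta\ell\cdot2\delta m=\delta m/4$.

Some edges survive, and any surviving piece has the required properties. ∎

### A.2 Cheap and expensive edges

Put $r_v=\theta d_v$. Consider the weights $\rho$ on the edges of this graph that have degrees $r$ and satisfy $0\le\rho\le p$. One example is $\theta p$. Choose $\rho$ among them to maximize $\sum_ec_e\rho_e$, and extend it by zero to all other edges.

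Linear programming duality gives numbers $(a_v)_{v\in V}$ such that, on the edges of the graph,
$$\rho_{xy}>0\ \Rightarrow\ c_{xy}\ge a_x+a_y,\qquad \rho_{xy}<p_{xy}\ \Rightarrow\ c_{xy}\le a_x+a_y .$$
Set $a_v=0$ outside $V$, and replace $c_{xy}$ by $c_{xy}-a_x-a_y$ everywhere. This changes no optimal perfect matching.

On the edges of the graph, define $u=\frac{\theta}{1-\theta}(p-\rho)$, and call $e$ *cheap* if $u_e>0$. Then
$$c_e\ge0\ \text{ if }\rho_e>0,\qquad c_e\le0\ \text{ if $e$ is cheap}.\tag{2}$$
The weights $u$ have degrees $r$. Since $\rho(U,V\setminus U)\le\theta\min\{d(U),d(V\setminus U)\}$, Lemma 1 gives
$$u(U,V\setminus U)\ge\theta\min\{r(U),r(V\setminus U)\}.\tag{3}$$
We also have $r_v\ge\theta\delta\mu/8\ge\mu/\sqrt m$, and
$$u_{xy}\le\kappa\,r_xr_y,\qquad\text{where}\quad \kappa=\frac{128\lambda}{\theta\delta^2m}\le\frac{\varepsilon^2}{100\sqrt m}.\tag{4}$$
The last inequality follows from (1) when $K$ is large.

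### A.3 Sets that can be matched cheaply

For a set $T\subset V$ of sources, let $\Gamma(T)$ be its set of neighbors along cheap edges, and let
$$\overline T=\{x\in V\cap X:\ u(x,\Gamma(T))\ge(1-\varepsilon)r_x\}.$$
A nonempty $T$ is a *seed* if $r(\Gamma(T))\ge\varepsilon|T|/\kappa$. The same definitions apply to sets of targets. For nonempty $T$, the degree identities and (4) give
$$r(\Gamma(T))\ge1/\kappa,\qquad(1-\varepsilon)\,r(\overline T)\le r(\Gamma(T)).\tag{5}$$

Every nonempty set $S$ on one side of $V$ contains a seed $T$ with $S\subset\overline T$. To find it, start from the empty set and add a point of $S\setminus\overline T$ as long as there is one. By (4), each addition increases $r(\Gamma(T))$ by at least $\varepsilon/\kappa$.

**Definition 3 (Good set).** A set $F\subset V$ with equally many sources and targets is *good* if:

- (a) $\bigl||F|-r(V)\bigr|\le\varepsilon\,r(V)$;
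- (b) for every seed $T\subset F$ and both $U=\Gamma(T)$ and $U=\overline T$, we have $\bigl||F\cap U|-r(U)\bigr|\le\varepsilon\,r(\Gamma(T))$.

Otherwise $F$ is *bad*.

**Lemma 2.** *A good set has at least two perfect matchings made of cheap edges.*

*Proof.* We first show that $|\Gamma(S)\cap F|>|S|$ for every nonempty proper subset $S$ of $F\cap X$.

If this fails, there are nonempty sets $S\subset F\cap X$ and $S'\subset F\cap Y$ with $|S|+|S'|=|F|/2$ and no cheap edge between them. By symmetry, assume $|S|\le|S'|$. Take a seed $T\subset S\subset\overline T$, and let $W=\Gamma(T)$.

Since $W$ misses $S'$, we have $|F\cap W|\le|S|\le|F\cap\overline T|$. Also $|S|\le|F|/4$. Goodness therefore gives
$$r(\overline T)\ge(1-2\varepsilon)\,r(W),\qquad r(W)\le\frac{1+\varepsilon}{4(1-\varepsilon)}\,r(V).$$
Let $U=\overline T\cup W$. By the second inequality and (5), both $r(U)$ and $r(V\setminus U)$ are at least $r(W)$. On the other hand,
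$$u(U,V\setminus U)=r(\overline T)+r(W)-2u(\overline T,W)\le r(W)-(1-2\varepsilon)\,r(\overline T)\le4\varepsilon\,r(W).$$
This contradicts (3), because $4\varepsilon<\theta$.

By (a) and (5), $F$ has at least two sources. Each source then has at least two cheap neighbors in $F$. After removing the endpoints of any cheap edge of $F$, Hall's condition still holds. Every such edge thus extends to a cheap perfect matching. ∎

### A.4 Leaving points unmatched at a price

Let $\mathrm{opt}(A,B)$ be the total cost of $M_{A,B}$. By genericity, there is $\gamma>0$ such that, in every batch, every other perfect matching costs at least $\mathrm{opt}(A,B)+\gamma$. Give each point $v$ an independent mark $\xi_v$, uniform on $[0,\gamma/(4m)]$.

A partial matching of the batch is *admissible* if its set $F$ of unmatched points lies in $V$. This set has equally many sources and targets. For $t\in\mathbb R^V$, let $M_t$ be an admissible matching that minimizes
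$$c(M)+\sum_{v\in F}(t_v+\xi_v).\tag{6}$$
Break ties by minimizing $\sum_{v\in F}2^{i(v)}$, where $i$ is a fixed enumeration of $V$. This determines the unmatched set $F_t$ uniquely. Write $r^t_v=\mathbb P(v\in F_t)$.

**Lemma 3 (Concentration).** *Let $D$ be a set of $j$ points that can lie in a batch. For all $t$, all $U\subset V$ and all $s>0$,*
$$\mathbb P\Bigl(\bigl||F_t\cap U|-r^t(U)\bigr|\ge8j+s\ \Big|\ D\subset A\cup B\Bigr)\le2e^{-s^2/(256m)}.$$

*Proof.* We first show that replacing one marked point $z$ by another marked point $z'$ changes $F_t$ in at most four elements. Treat $z$ and $z'$ as distinct vertices, even if only the mark changes. Let $M,M'$ be the two matchings and $F,F'$ their unmatched sets.

Any vertex of $F\triangle F'$ other than $z,z'$ is the endpoint of a path component $P$ of $M\triangle M'$. Suppose that $P$ avoids $z$ and $z'$. Then $M\triangle P$ and $M'\triangle P$ are admissible for their respective batches. The exchange preserves the sum of the two objectives (6), and also the sum of the two tie-breaking weights. Both new matchings are therefore optimal, ties included. Their unmatched sets have changed, which contradicts uniqueness.

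So $P$ contains $z$ or $z'$. Each of these has degree at most one in $M\triangle M'$, and hence $|F\triangle F'|\le4$.

Now expose the $2m$ marked points one at a time, and consider the Doob martingale of $|F_t\cap U|$. Given two possible values of the next draw, couple the later draws by exchanging the names of these two points. The resulting marked batches differ by at most two replacements. The martingale increments are thus bounded by $8$.

We may expose the two sides in any order. Conditioning on $D\subset A\cup B$ gives the same law for the batch as prescribing the points of the first $j$ draws. These draws move the martingale by at most $8j$. The Azuma–Hoeffding inequality for the remaining draws gives the result. ∎

Define the relative error
$$h(t)=\max_{v\in V}|r^t_v/r_v-1|.$$

**Lemma 4.** *If $h(t)\le\varepsilon/4$, then $\mathbb P(F_t\text{ is bad}\mid v\in A\cup B)\le m^{-2}$ for every $v\in V$.*

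*Proof.* Fix a seed $T$ of size $j$, and put $w=r(\Gamma(T))$. For $U\in\{\Gamma(T),\overline T\}$, (5) gives $|r^t(U)-r(U)|\le\varepsilon w/2$. The definition of a seed, together with (4) and (5), gives
$$8(j+1)\le\varepsilon w/4,\qquad w^2\ge\varepsilon j/\kappa^2 .$$
Apply Lemma 3 with $D=T\cup\{v\}$ and $s=\varepsilon w/4$. Conditionally on $D$ lying in the batch, the inequalities in (b) fail for $T$ with probability at most
$$4\exp\Bigl(-\frac{\varepsilon^3j}{4096\,\kappa^2m}\Bigr)\le4e^{-j/\varepsilon}\le4(4m)^{-10j}.$$

A batch contains at most $2m^j$ seeds of size $j$. Summing over seeds, each weighted by its conditional probability of lying in the batch, shows that (b) fails with probability at most $\sum_{j\ge1}8m^j(4m)^{-10j}$.

The same calculation with $U=V$, $w=r(V)$ and $D=\{v\}$ bounds the failure probability of (a) by $2(4m)^{-10}$. The total is less than $m^{-2}$. ∎

### A.5 Choice of the prices

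Delete each edge $e$ of $M_{A,B}$ independently with probability $\rho_e/p_e$, independently of the marks. This gives an admissible matching $M^*$ with unmatched set $F^*$. By construction and by (2),
$$\mathbb P(v\in F^*)=r_v,\qquad c(M^*)\le\mathrm{opt}(A,B).$$
Let $Z_t=\mathbf 1_{F_t}-\mathbf 1_{F^*}$, so that $\mathbb EZ_t=r^t-r$. The marks in a batch sum to at most $\gamma/2$. Comparing $M_t$ with $M^*$ in (6) therefore gives
$$\langle t,Z_t\rangle\le\mathrm{opt}(A,B)-c(M_t)+\gamma/2\le C_1,\tag{7}$$
where $C_1=2m\max_e|c_e|+\gamma$ does not depend on $t$.

Suppose that $F_t$ is good. By Lemma 2 and (2), $M_t$ extends to two distinct perfect matchings, each of cost at most $c(M_t)$. One of them is not $M_{A,B}$, so $c(M_t)\ge\mathrm{opt}(A,B)+\gamma$. Hence
$$\langle t,Z_t\rangle\le-\gamma/2\qquad\text{whenever $F_t$ is good}.\tag{8}$$

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\varepsilon/8]$ and to $0$ on $[\varepsilon/4,\infty)$. Define
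$$G(t)=\mathbb E\Bigl[\bigl(1-\chi(h(t))\,\mathbf 1\{F_t\text{ is bad}\}\bigr)Z_t\Bigr]\in[-1,1]^V .$$
The set $F_t$ depends on $t$ only through $t+\xi$, and $\xi$ has a density. By continuity of translations in $L^1$, both $h$ and $G$ are continuous.

For any $R>0$, Brouwer's theorem gives $t\in[-R,R]^V$ with $t=RG(t)$. By (7),
$$R\,\|G(t)\|_2^2=\langle t,G(t)\rangle\le C_1 .$$
Take $R$ so large that this forces $|G_v(t)|\le\varepsilon r_v/16$ for all $v$. We have
$$r^t_v-r_v=G_v(t)+\chi(h(t))\,\mathbb E\bigl[\mathbf 1\{F_t\text{ is bad}\}\,(Z_t)_v\bigr].$$
The last term vanishes if $h(t)\ge\varepsilon/4$. Otherwise Lemma 4 applies. Since $(Z_t)_v=0$ when $v$ is not in the batch, the term is then at most $\mu m^{-2}\le\varepsilon r_v/16$ in absolute value.

In both cases $h(t)\le\varepsilon/8$. Consequently $\chi(h(t))=1$, and $F_t$ is good with positive probability by Lemma 4. Finally, (8) yields
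$$0\le R\,\|G(t)\|_2^2=\mathbb E\bigl[\mathbf 1\{F_t\text{ is good}\}\,\langle t,Z_t\rangle\bigr]\le-\frac\gamma2\,\mathbb P(F_t\text{ is good})<0 .$$
This contradiction proves Theorem 1. ∎

## B Examples and consequences

A hypergeometric variable has the law of a sum of independent Bernoulli variables [Vatutin and Mikhailov, 1982]. If $S$ is a sum of independent Bernoulli variables, or a difference of two independent such sums, and $S$ has variance $\sigma^2$, then
$$\max_i\mathbb P(S=i)\le\frac1\sigma,\qquad\mathbb E|S-\mathbb ES|\ge\tfrac12\min\{\sigma,\sigma^2\}.\tag{9}$$
The first bound follows by Fourier inversion from $|\mathbb Ee^{i\tau S}|\le e^{-2\sigma^2\tau^2/\pi^2}$ for $|\tau|\le\pi$. The second follows from Hölder's inequality and $\mathbb E(S-\mathbb ES)^4\le3\sigma^4+\sigma^2$.

### B.1 1D case

*Proof of Proposition 1.* Let $q_i=(i-1)/(n-1)$. Condition on $B$ and on the $i$-th source being drawn. The number of drawn sources to its left is hypergeometric, with variance at least $mq_i(1-q_i)/4$. The source is matched to a given target for only one value of this number. By (9),
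$$f_{ij}\le\min\Bigl\{m,\ 2\sqrt{\frac m{q_i(1-q_i)}}\Bigr\}.$$
At least a third of the rows have $q_i\in[\frac14,\frac34]$, and in those rows $f_{ij}\le5\sqrt m$. Each row has mass $1/n$. Averaging the logarithm of the displayed bound over $i$ gives $H(\Pi_m)\le\frac12\log m+O(1)$. ∎

### B.2 Clustered case

*Proof of Proposition 2.* Split the sources and the targets into $3b$ consecutive blocks of size $s=n/(3b)$, and index each block by $\mathbb Z_s$. Rank first the pairs $(i,j)$ inside corresponding blocks, by increasing $j-i\bmod s$. Then rank all other pairs lexicographically. Let $c_e=-2^{-\mathrm{rank}(e)}$.

The unique optimal matching is the greedy one for this ranking. It first matches as many points as possible inside each block. This stage commutes with rotations of a block, because pairs with the same difference $j-i$ are disjoint. It then matches the leftover points in increasing order.

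Let $D_a$ be the number of drawn sources minus the number of drawn targets in block $a$. This variable is symmetric with variance $\asymp m/b$. By (9), $\mathbb E(D_a)_+\asymp\sqrt{m/b}$.

*Entropy.* The pairs inside blocks carry mass $1-O(\sqrt{b/m})$ and form a fraction $1/(3b)$ of all entries. The log-sum inequality gives the entropy bound.

*Mass of the middle leftovers.* Divide the blocks into three consecutive groups of $b$. The expected number of leftover sources in the middle group is $\gtrsim\sqrt{mb}$. At most
$$\Bigl|\sum_{a\le b}D_a\Bigr|+\Bigl|\sum_{a>2b}D_a\Bigr|$$
of them are matched outside this group, and this quantity has mean at most $2\sqrt m$. For $b\ge b_0$, the pairs joining distinct middle blocks therefore carry mass $\gtrsim\sqrt{b/m}$.

*Density of the middle leftovers.* Fix such a pair $(x,y)$, in blocks $a\ne a'$. By rotation invariance and the Cauchy–Schwarz inequality, both points are leftovers with probability
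$$s^{-2}\,\mathbb E\bigl[(D_a)_+(D_{a'})_-\bigr]\lesssim mb/n^2 .$$
Condition on $B$ and on the drawn sources of the middle group. This determines whether $x$ and $y$ are leftovers. If they are, they are matched for only one value of the number of drawn sources in the first group.

That number is hypergeometric with variance at least $m'/16$, where $m'$ counts the drawn sources outside the middle group. Given $x\in A$ and $y\in B$, Hoeffding's inequality shows that $m'<m/3$ has probability $O(m^{-2})$. By (9),
$$p_{xy}\lesssim\frac{mb}{n^2}\cdot\frac1{\sqrt m}+\frac{\mu^2}{m^2}\lesssim\frac{b\sqrt m}{n^2}.$$
Hence $f_{xy}\lesssim b/\sqrt m$. ∎

### B.3 Entropy and sparsity

*Proof of Corollary 1.* All sums run over entries with $f_e>0$. We claim that
$$\sum_e\Pi_m(e)f_e^{-1/2}\lesssim\ell^{5/2}m^{-1/4}.\tag{10}$$
Each term equals $\sqrt{f_e}/n^2$, so entries with $f_e\le m^{-1/2}$ contribute at most $m^{-1/4}$. The other entries fall into $O(\ell)$ ranges $\lambda<f_e\le2\lambda$. By Theorem 1, each range contributes $O(\ell^{3/2}m^{-1/4})$. This proves (10).

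Jensen's inequality now gives
$$H(\Pi_m)\ge-2\log\sum_e\Pi_m(e)f_e^{-1/2}\ge\tfrac12\log m-5\log\ell-O(1).$$

For sparsity, choose $\lambda$ so that the bound in Theorem 1 equals $\delta$. The number of entries with $f_e>\lambda$ is $n^2\sum_{f_e>\lambda}\Pi_m(e)/f_e$. Summing over dyadic ranges bounds it by a constant times
$$n^2\ell^{3/2}m^{-1/4}\lambda^{-1/2}\asymp\frac{\ell^3n^2}{\delta\sqrt m}.\qquad∎$$

*Proof of Corollary 2.* With respect to $\alpha\otimes\beta$, the expected batch plan has density
$$g(x,y)=m\,\mathbb P(X_1\text{ is matched to }Y_1\mid X_1=x,\ Y_1=y).$$
Draw $n$ i.i.d. points from each measure. Their cost matrix is almost surely generic. Conditionally on $(X_1,Y_1)$, the entry $f_{11}$ is a two-sample U-statistic in the other points, bounded by $m$ and with mean $g(X_1,Y_1)$. It converges to this mean in probability as $n\to\infty$. By exchangeability and bounded convergence,
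$$\mathbb EH(\Pi_m)=\mathbb E[f_{11}\log f_{11}]\longrightarrow\int g\log g\;d(\alpha\otimes\beta).$$
The bounds of Corollary 1 pass to the limit. ∎

### B.4 Subsampling

*Proof of Theorem 2.* If $S$ is binomial with parameters $k$ and $q\le\frac12$, then
$$\mathbb E|S-kq|\asymp\min\{kq,\sqrt{kq}\}.$$
The lower bound is (9). The upper bound follows from the first two moments.

Each row sum of $km\widetilde\Pi_k$ is binomial with parameters $k$ and $\mu$. This gives the statement on the marginals.

Each entry of $km\widetilde\Pi_k$ is binomial with parameters $k$ and $p_e=mf_e/n^2\le\frac14$. Hence
$$\mathbb E\|\widetilde\Pi_k-\Pi_m\|_1\asymp\sum_e\Pi_m(e)\min\Bigl\{1,\frac n{\sqrt{kmf_e}}\Bigr\}.$$
The general lower bound follows from $f_e\le m$, and the upper bound from (10). The lower bound for the sorted plan follows from Proposition 1. ∎
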